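\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newenvironment{definition}{\begin{Definition}\rm}{\end{Definition}}
\newenvironment{lemma}{\begin{Lemma}\rm}{\end{Lemma}}
\newenvironment{theorem}{\begin{Theorem}\rm}{\end{Theorem}}
\newenvironment{proof}{\noindent{\bf Proof}. }{\hfill$\Box$\medskip}

\newcommand{\bel}{\mathsf{B}}
\newcommand{\goal}{\mathsf{G}}
\newcommand{\adopt}{\mathsf{adopt}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\st}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Zn}{\mathbb{Z}_N}
\newcommand{\Shop}{\mathit{Shop}}
\newcommand{\Roam}{\mathit{Roam}}
\newcommand{\seen}{\mathit{seen}}
\newcommand{\reset}{\mathit{reset}}
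\newcommand{\done}{\mathit{done}}
\newcommand{\trap}{\mathit{trap}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\step}{\mathit{step}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\cur}{\mathit{cur}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\ind}{\mathit{index}}

\title{Doubly Exponential Lower Bounds for Verifying\\ Agents with Logically Closed Goals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The agent programming language GOAL of de Boer, Hindriks, van der Hoek and Meyer comes with a logic that reduces temporal properties to Hoare triples. In this paper, we determine how economical this reduction can be. We study {\em Boolean agents}: the vocabulary is finite, the beliefs are a single valuation changed by assignments, and the goal base is kept logically closed after every action, as the axioms of GOAL require. For one such agent, with $n$ atoms and size $O(n)$, every inductive invariant showing that an atom stays false contains at least $2^{2^{n-2}-2}$ different goal formulas. For another, every leads-to proof of correctness has $2^{\Omega(2^n)}$ ensures steps. Both bounds are unconditional, and doubly exponential proofs always exist. Verifying Boolean agents is PSPACE-complete without the drop action, coNEXPTIME-complete if at most one formula can be adopted, and EXPSPACE-complete if two can. Even without drop, an agent with $4c+2$ reachable states may need $2^c$ goal formulas in its invariant. Finally, over an infinite vocabulary, a six-state agent has a true safety property with no inductive invariant at all.
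\end{abstract}

\section{The Cost of Goal-Oriented Programming}

One reason to give an agent declarative goals is that the program and its correctness proof can then be written in the same terms. De Boer, Hindriks, van der Hoek and Meyer \cite{BHHM} carried out this idea for the language GOAL (see also \cite{ATAL,JAL}). They gave a Hoare system for single actions that is complete relative to the belief capabilities. Following UNITY \cite{CM}, they also showed how safety and liveness properties follow from finitely many triples. They recommend this method as more economical than reasoning about traces.

Two improvements suggest themselves. One would like completeness to extend from single actions to temporal properties, and one would like a guarantee that proofs are reasonably small. Later work has characterised GOAL agents by logical theories \cite{Hin10} and has formalised the framework in Isabelle/HOL \cite{Jen}. To our knowledge, no lower bound on the size of its proofs has been given.

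Experience with other formalisms suggests that little can go wrong if the beliefs are simple. UNITY has relative completeness theorems \cite{San,Pac}. A program with $n$ Boolean variables has $2^n$ states, so singly exponential proofs suffice, and reachability is PSPACE-complete (cf.\ \cite{Byl}). For such programs, exponential lower bounds are known on the number of queries needed to {\em find} an invariant \cite{FISS}. A superpolynomial bound on the {\em size} of unrestricted invariants, however, would show that PSPACE has no polynomial-size formulas. The closest results to ours are those of Lang and Zanuttini \cite{LZ}, who showed that knowledge-based programs can run for doubly exponential time and have an EXPSPACE-complete verification problem. The cause there is uncertainty, since a knowledge state is an arbitrary set of valuations.

In this paper, we show that goals alone cost a further exponential. Our {\em Boolean agents} have no uncertainty. They know the value of every atom of a finite vocabulary, and they change these values by assignments. Their goal bases satisfy the closure condition of \cite{BHHM} after every action. We find that dropping a goal then leaves behind a record of all valuations visited afterwards. This has three consequences.
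\begin{itemize}
\item Safety proofs can require doubly exponentially many goal formulas (Theorem~\ref{thm:roam}).
\item Liveness proofs can require doubly exponentially many ensures steps, even if arbitrary sets of states are allowed as assertions (Theorem~\ref{thm:long}).
\item Verification is complete for PSPACE, coNEXPTIME or EXPSPACE, depending on which goal actions occur (Theorem~\ref{thm:complexity}).
\end{itemize}
We also prove doubly exponential upper bounds for both kinds of proof. For agents without $\drop$, invariants can still be exponentially larger than the set of reachable states (Theorem~\ref{thm:shop}), and over an infinite vocabulary they need not exist (Theorem~\ref{thm:infinite}). Section~\ref{sec:var} explains which results depend on closure and on the choice of vocabulary.

\section{Boolean GOAL Agents}

In this section, we fix the fragment of GOAL that we use and describe its reachable goal bases.

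\subsection{Mental States}

We assume a propositional language with $n$ atoms, and write $W$ for the set of its $2^n$ valuations, or {\em worlds}. A formula is identified with its set of worlds, except when we measure its size. A mental state in \cite[Definition 2.1]{BHHM} has a consistent belief base and a goal base. Each goal is consistent and not believed, and every consequence of a goal that is not believed is again a goal. For complete beliefs this comes down to the following.

\begin{definition} {\em (state)}\\
A {\em state} is a pair $\st{w,\Gamma}$, where $w\in W$ and $\Gamma$ is a family of non-empty subsets of $W\setminus\{w\}$ that is closed under supersets within $W\setminus\{w\}$. It satisfies $\bel Y$ iff $w\in Y$, and $\goal Y$ iff $Y\in\Gamma$. We call $\goal Y$ a {\em goal formula}. A {\em mental state formula} is a Boolean combination of formulas $\bel Y$ and $\goal Y$.
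\end{definition}

Two goal formulas count as different only if their arguments are inequivalent. The goal base {\em generated} at $w$ by a family $\cF$ of non-empty sets is
\[
[\cF]_w=\{Y\subseteq W\setminus\{w\}\mid X\subseteq Y\mbox{ for some }X\in\cF\}.
\]

\subsection{Agents and Their Operational Semantics}

\begin{definition} {\em (Boolean agent)}\\
A {\em basic action} is $\adopt(C)$, $\drop(D)$, or a simultaneous assignment of formulas to atoms. A {\em conditional action} $\varphi\to do(\mathsf a)$ consists of a mental state formula and a basic action. A {\em Boolean agent} consists of a finite non-empty set $\Pi$ of conditional actions, a world $w_0$, and a finite set $\cC_0$ of consistent formulas false in $w_0$, its {\em initial goals}. Its initial state is $\st{w_0,[\cC_0]_{w_0}}$.
\end{definition}

\begin{definition}\label{def:trans} {\em (effect of basic actions)}\\
In the state $\st{w,\Gamma}$:
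\begin{itemize}
\item an assignment that changes $w$ into $w'$ yields $\st{w',[\Gamma]_{w'}}$;
\item $\drop(D)$ yields $\st{w,\{Y\in\Gamma\mid Y\not\subseteq D\}}$;
\item $\adopt(C)$ yields $\st{w,\Gamma\cup[\{C\}]_w}$.
\end{itemize}
The action $\adopt(C)$ is enabled iff $C\neq\emptyset$ and $w\notin C$. The others are always enabled.
\end{definition}

The first clause needs a comment. Definition 2.8 of \cite{BHHM} only deletes the goals that have become believed. Taken literally, this need not produce a mental state: if $p\wedge q$ is a goal and $p$ ceases to be believed, then $p$ is missing from the goal base. Section 4.2.2 of that paper says that $p$ becomes a goal in just this situation, and its proof rules force this reading. Indeed, let $X\in\Gamma$, $X\subseteq Y$ and $w'\notin Y$. The persistence rule $\{\goal X\}\,\mathsf a\,\{\bel X\vee\goal X\}$ gives $\goal X$ after the assignment, and axiom $A5$ then gives $\goal Y$. So $[\Gamma]_{w'}$ is the least goal base for which these rules are sound. We use this reading throughout.

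For a conditional action $b$ and a state $s$, let $b(s)$ be the result of the basic action if it is enabled and the condition holds. Otherwise $b(s)=s$, and the step is {\em idle}. A {\em path} is a sequence $s_0,b_0,s_1,\ldots$ with $b_i\in\Pi$ and $s_{i+1}=b_i(s_i)$. A state is {\em reachable} if it lies on a path from the initial state. A {\em fair trace} is an infinite path from the initial state in which every member of $\Pi$ is scheduled infinitely often.

We consider two kinds of property, for mental state formulas $\theta,\varphi,\psi$. The {\em safety property} $\Box\theta$ holds if all reachable states satisfy $\theta$. The {\em liveness property} $\varphi\to\Diamond\psi$ holds if, on every fair trace, whenever $\varphi$ is true, $\psi$ is true then or later.

\subsection{What a Goal Base Remembers}

\begin{lemma}\label{lem:walk} {\em (Walk Lemma)}\\
Suppose that no member of $\cF$ contains $w$, and that assignments lead from $\st{w,[\cF]_w}$ through the worlds $w_1,\ldots,w_k$. Then the final goal base is generated at $w_k$ by the members of $\cF$ that contain none of $w_1,\ldots,w_k$.
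\end{lemma}
\begin{proof}
We have $\cF\subseteq[\cF]_w$, and every member of $[\cF]_w$ includes a member of $\cF$. Hence $[[\cF]_w]_{w_1}=[\cF]_{w_1}$. Members of $\cF$ that contain $w_1$ contribute nothing to this family. Remove them and repeat.
\end{proof}

Now suppose that a goal $C$ is dropped. Its weakenings $C\cup\{u\}$ stay behind, one for each world $u\notin C$ other than the current one. By the Walk Lemma, each of them disappears when its world $u$ is visited. The next definition does the bookkeeping for this effect.

Let $\cC$ consist of the initial goals and the arguments of $\adopt$ in $\Pi$. We call the latter {\em adoptable}. Let $\cD$ consist of the arguments of $\drop$. We put $c=|\cC|$ and $d=|\cD|$.

\begin{definition} {\em (configuration)}\\
A {\em configuration} consists of a world $w$ and a {\em record} for each $C\in\cC$. A record is either {\em dead}, or it is {\em live} and is a partial function $R_C$ from $\cD$ to subsets of $W$. Initially, the world is $w_0$, the initial goals have the empty function, and the other records are dead. Executed actions change the records as follows.
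\begin{itemize}
\item An assignment leading to $w'$ kills the record of each $C$ with $w'\in C$, and removes $w'$ from all sets $R_C(D)$.
\item $\drop(D)$ sets $R_C(D)=W\setminus(D\cup\{w\})$ for each live $C\subseteq D$ for which $R_C(D)$ was undefined.
\item $\adopt(C)$ makes the record of $C$ the empty function.
\end{itemize}
\end{definition}

Thus $R_C(D)$ consists of the worlds outside $D$ that the agent has not occupied since this entry was created.

\begin{lemma}\label{lem:record} {\em (Record Lemma)}\\
Along any path from the initial state, $\goal Y$ holds iff $w\notin Y$ and there is a live $C\subseteq Y$ such that $Y$ meets every defined set $R_C(D)$.
\end{lemma}
\begin{proof}
The updates ensure that, for live $C$, the current world lies neither in $C$ nor in any $R_C(D)$, and that $R_C(D)\cap D=\emptyset$. Let $\Gamma_C$ be the family of those $Y$ for which $C$ witnesses the stated condition. We show by induction that $\Gamma=\bigcup_C\Gamma_C$. This holds initially.

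The action $\adopt(C)$ replaces $\Gamma_C$ by its superset $[\{C\}]_w$, as required.

Consider $\drop(D)$ and a live $C$. If $C\not\subseteq D$, or if $R_C(D)$ is defined, no member of $\Gamma_C$ is included in $D$, and the record does not change. Otherwise, a set $Y\in\Gamma_C$ survives iff it meets $W\setminus(D\cup\{w\})$, which is the new condition.

Finally, consider an assignment from $w$ to $w'$ and a live $C$. We have $Y\in[\Gamma_C]_{w'}$ iff $w'\notin Y$ and $Y\setminus\{w\}\in\Gamma_C$. Since $w$ lies neither in $C$ nor in any $R_C(D)$, the second condition says that $Y$ includes $C$ and meets every $R_C(D)$. Given $w'\notin Y$, this is impossible if $w'\in C$, and it is unaffected by removing $w'$ from the sets $R_C(D)$.
\end{proof}

A configuration therefore determines a state, and we can run the agent on configurations. Let $L$ be the largest number of configurations on a repetition-free path of reachable configurations. Every repetition-free path of reachable states lifts to such a path, so it has at most $L$ states.

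\begin{lemma}\label{lem:count} {\em (Counting Lemma)}\\
Let $K=1+d(2^n+1)$.
\begin{enumerate}
\item[$(i)$] There are at most $2^{n+cK}$ configurations, so $L\le 2^{n+cK}$.
\item[$(ii)$] If at most one formula is adoptable, then $L\le(cK+1)(2^n+1)(K+1)2^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A record has at most $1+(1+2^{2^n})^d\le 2^K$ values, which gives $(i)$.

For $(ii)$, note that a record changes at most $K$ times while its formula is not adopted: it dies at most once, gains at most $d$ entries, and loses at most $d2^n$ worlds. So a repetition-free path splits into at most $cK+1$ stretches in which the records of the non-adoptable formulas are constant. Within a stretch, the configuration after an executed $\adopt$ is determined by its world. The stretch therefore splits into at most $2^n+1$ pieces without an executed $\adopt$. In each piece, the remaining record takes at most $K+1$ values and the world at most $2^n$.
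\end{proof}

\section{Two Example Agents}\label{sec:examples}

Our first example is a relative of the shopping agent of \cite{BHHM}. The agent $\Shop_c$ has to pay for $c\geq1$ books, each of which is sold in two shops. The atom $x$ says which shop it is in, and $p$ says that it is paying. A counter $k$, written in $\lceil\log_2(c+1)\rceil$ atoms, gives the number of the current book. All atoms are initially false. The initial goals are $C_j=p\wedge(k=j)$ for $0\le j<c$, and the program is
\[
\begin{array}{l}
\bel\neg p\to do(x:=\neg x),\\
\goal p\to do(p:=\true),\\
\bel p\to do(p,k:=\false,k+1).
\end{array}
\]
By the Walk Lemma, the goal base is always generated by the $C_j$ for which no payment has yet been made. When $p$ is false, $\goal p$ therefore holds iff $k<c$. So there are $4c+2$ reachable states, and the agent never pays once too often:
\[
\Box\neg\bel(p\wedge k=c).
\]

Our second example, $\Roam_n$ for $n\ge3$, has the atoms $p,q,x_1,\ldots,x_{n-2}$, all initially false, and the single initial goal $p$. Let
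\[
\chi\;=\;\goal(p\vee q)\wedge\neg\goal(p\vee(q\wedge x_1))\wedge\neg\goal(p\vee(q\wedge\neg x_1)).
\]
The program has $O(n)$ symbols:
\[
\begin{array}{l}
\true\to do(\drop(p)),\\
\true\to do(y:=\neg y)\qquad\mbox{for each atom $y$ other than $p$},\\
\chi\to do(p:=\true).
\end{array}
\]
This agent satisfies $\Box\neg\bel p$. To see this, suppose that $p$ has been false so far, so that its record is live, and that $\goal(p\vee q)$ holds. If the record is the empty function, the other two goal formulas of $\chi$ both hold. Otherwise $R_p(p)$ contains a world satisfying $q$. This world satisfies $x_1$ or $\neg x_1$, so one of the two holds. In either case $\chi$ is false, and the last action is never executed.

\section{Limits of the Logic for GOAL}

Both arguments in the previous section reasoned about paths. We now ask what it takes to replace them by Hoare triples.

\subsection{Inductive Invariants}

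The triples derivable in the Hoare system of \cite[Section 4.3]{BHHM} are valid in all mental states, reachable or not. A safety proof, such as the one in \cite[Section 5.2]{BHHM}, therefore supplies a formula of the following kind.

\begin{definition} {\em (inductive invariant)}\\
An {\em inductive invariant for} $\Box\theta$ is a mental state formula $\iota$ that holds in the initial state and is such that, for every state $s\models\iota$, we have $s\models\theta$ and $b(s)\models\iota$ for all $b\in\Pi$.
\end{definition}

Asking this only of states with complete beliefs makes our lower bounds stronger. The invariants in our upper bounds imply that beliefs are complete, so they are inductive over all mental states.

We count the different goal formulas in $\iota$. This number cannot be reduced by abbreviations, nor by organising the proof differently. To make the latter precise, take as premises finitely many valid triples, valid formulas and facts about the initial state. Suppose that $\theta$ holds along every action-labelled sequence of truth assignments to the formulas $\bel Y$ and $\goal Y$ that respects these premises. Call two states {\em alike} if they agree on all $\bel Y$ and $\goal Y$ occurring in the premises or in $\theta$. Close the initial state under actions and likeness. Every state obtained ends a sequence that respects the premises, so it satisfies $\theta$. The resulting set is thus defined by an inductive invariant that uses no new goal formulas.

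\subsection{Lower Bounds for Invariants}

An invariant has to exclude goals that the agent does not have but that would do harm later. The next lemma is a teaching-set argument in the sense of Goldman and Kearns \cite{GK}.

\begin{lemma}\label{lem:hidden} {\em (Hidden Goal Lemma)}\\
Let $\iota$ be an inductive invariant for $\Box\theta$, let $\st{w,\Gamma}$ be reachable, and let $X$ be a non-empty set with $w\notin X$. Suppose that some path from $\st{w,\Gamma\cup[\{X\}]_w}$ violates $\theta$. Then $\iota$ contains a goal formula $\goal Y$ with $X\subseteq Y$, $w\notin Y$ and $Y\notin\Gamma$.
\end{lemma}
\begin{proof}
The formula $\iota$ is true in the first state and false in the second. The two states agree on all $\bel Y$, and on all $\goal Y$ other than those described.
\end{proof}

\begin{theorem}\label{thm:roam} {\em (doubly exponential invariants)}\\
For the Boolean agent $\Roam_n$, every inductive invariant for $\Box\neg\bel p$ contains at least $2^{2^{n-2}-2}$ different goal formulas.
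\end{theorem}
\begin{proof}
Let $Z=\neg p\wedge q$, and split it into $Z_0=Z\wedge\neg x_1$ and $Z_1=Z\wedge x_1$. Each half has $2^{n-3}$ worlds. For every $V\subseteq Z$, the agent can make a {\em tour of} $V$: a sequence of assignments from $w_0$ back to $w_0$ that avoids $p$ and whose worlds in $Z$ are exactly those of $V$. For each member of $V$ it sets the $x_i$ while $q$ is false, and then flips $q$ twice.

Fix a $V$ that meets both $Z_0$ and $Z_1$. Let $\st{w_0,\Gamma}$ be the state reached by $\drop(p)$ followed by a tour of $V$. By the Record Lemma, $\Gamma$ is generated by the sets $p\cup\{u\}$ with $u\in R$, where $R=R_p(p)$ satisfies
\[
R\cap p=\emptyset,\qquad w_0\notin R,\qquad R\cap Z=Z\setminus V.
\]

Add the generator $X=p\cup V$, and then make a tour of $Z\setminus V$. By the Walk Lemma, $X$ survives, and every other surviving generator has the form $p\cup\{u\}$ with $u\notin p\cup Z$. Now $X\subseteq p\cup Z$, but no surviving generator is included in $p\cup Z_0$ or in $p\cup Z_1$. So $\chi$ holds, and the agent can make $p$ true.

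By the Hidden Goal Lemma, the invariant contains some $\goal Y$ with $p\cup V\subseteq Y$, $w_0\notin Y$ and $Y\notin\Gamma$. These conditions force $Y\cap R=\emptyset$, and hence $Y\cap Z=V$. Different sets $V$ thus require different goal formulas. The number of choices for $V$ is $(2^{2^{n-3}}-1)^2\ge2^{2^{n-2}-2}$.
\end{proof}

For comparison, there are only $2^{2^n}$ different goal formulas altogether. The next result shows that, even without goal actions, an invariant can be much larger than a list of all reachable states.

\begin{theorem}\label{thm:shop} {\em (invariants larger than the state space)}\\
For the Boolean agent $\Shop_c$, which has $4c+2$ reachable states, every inductive invariant for $\Box\neg\bel(p\wedge k=c)$ contains at least $2^c$ different goal formulas.
\end{theorem}
\begin{proof}
The sets $C_j$ are disjoint and have two worlds each, one for each shop. Let $X$ consist of one world from each $C_j$, and add it as a generator to the initial state. Let the agent pay for each book in the shop that $X$ does not select. By the Walk Lemma, $X$ survives. Since $X\subseteq p$, the condition $\goal p$ still holds when $k=c$, and the agent can pay again.

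By the Hidden Goal Lemma, the invariant contains some $\goal Y$ such that $Y$ includes $X$ but includes no $C_j$. Then $Y\cap\bigcup_jC_j=X$. There are $2^c$ choices for $X$.
\end{proof}

For the next theorem only, we add infinitely many atoms to the language. The belief base remains a complete description of the original atoms and says nothing about the new ones. As before, an assignment removes the believed goals and restores closure.

\begin{theorem}\label{thm:infinite} {\em (incompleteness)}\\
Over this infinite vocabulary, $\Shop_1$ has six reachable states and satisfies $\Box\neg\bel(p\wedge k=1)$, but there is no inductive invariant for this property.
\end{theorem}
\begin{proof}
Until the first payment, the goals are the unbelieved consequences of $C_0$. The payment makes them all believed. The goal base is empty from then on, which gives the first two claims.

Suppose that $\iota$ is an inductive invariant, and choose a new atom $z$ that does not occur in it. Take a reachable state in which $p$ is believed. Add to its goal base the formula $p\wedge z$, which is consistent and not believed, together with its unbelieved consequences. A consequence of $p\wedge z$ that does not mention $z$ follows from $p$, and so is believed. Hence no goal formula of $\iota$ changes its value, and $\iota$ still holds. Now execute $p,k:=\false,k+1$. The goal $p\wedge z$ persists, so $\goal p$ holds and the agent can pay with $k=1$. This is a contradiction.
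\end{proof}

As in Wand's incompleteness theorem for Hoare logic \cite{Wand}, the obstacle is an intermediate assertion that cannot be expressed. Here it is the assertion that the agent has no goals. We now return to finite vocabularies, where this obstacle disappears.

\begin{theorem}\label{thm:invupper} {\em (upper bounds for invariants)}\\
Every true safety property of a Boolean agent has an inductive invariant of size $2^{O((c+1)(d+1)2^n)}$. If $\drop$ does not occur, it has one of size $2^{O((c+1)n)}$.
\end{theorem}
\begin{proof}
Take the disjunction of formulas that define the individual reachable states. There are at most $2^{n+cK}$ such states, and each subset of $W$ has a formula of size $2^{O(n)}$. A state $\st{w,\Gamma}$ is defined by $\bel\{w\}$ together with the truth values of all $2^{2^n}$ goal formulas. This gives the first bound.

Without $\drop$, there are at most $2^{n+c}$ reachable states. Each has the form $\st{w,[\cF]_w}$, where $\cF\subseteq\cC$ is the set of live formulas. We claim that it is defined by
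\[
\bel\{w\}\wedge\bigwedge_{C\in\cF}\goal C\wedge\bigwedge_T\neg\goal\bigl(W\setminus(T\cup\{w\})\bigr),
\]
where $T$ ranges over the at most $2^{nc}$ sets obtained by picking a world from each member of $\cF$. The state satisfies this formula. Conversely, in a state satisfying it, all members of $[\cF]_w$ are goals. Any further goal would be disjoint from some $T$, and would make $W\setminus(T\cup\{w\})$ a goal by closure.
\end{proof}

The worst-case size of invariants is thus singly exponential without $\drop$, and doubly exponential with it.

\subsection{Leads-to Proofs}

For liveness we are more generous to the prover. An assertion may be any set of reachable states, and triples need only hold in reachable states. The following is the method of \cite[Section 4.4]{BHHM}.

\begin{definition} {\em (leads-to proof)}\\
A pair $(\alpha,\beta)$ of assertions is an {\em ensures step} if every action takes $\alpha\setminus\beta$ into $\alpha\cup\beta$, and some {\em helpful} action takes all of $\alpha\setminus\beta$ into $\beta$. A {\em leads-to proof} derives $\varphi\mapsto\psi$ by three rules:
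\begin{itemize}
\item an ensures step $(\alpha,\beta)$ gives $\alpha\mapsto\beta$;
\item $\alpha\mapsto\beta$ and $\beta\mapsto\gamma$ give $\alpha\mapsto\gamma$;
\item $\alpha_1\mapsto\beta,\ldots,\alpha_r\mapsto\beta$ give $\alpha_1\cup\cdots\cup\alpha_r\mapsto\beta$.
\end{itemize}
Its {\em length} is the number of different ensures steps that it uses.
\end{definition}

A {\em round} is a finite path in which every action is scheduled.

\begin{lemma}\label{lem:rounds} {\em (Round Lemma)}\\
Suppose that a path starts in a reachable state satisfying $\varphi$, avoids $\psi$, and consists of $r$ consecutive rounds. Then every proof of $\varphi\mapsto\psi$ has length greater than $r$.
\end{lemma}
\begin{proof}
Let $(\alpha_j,\beta_j)$, for $1\le j\le e$, be the ensures steps of a proof. Put $U_0=\psi$ and
\[
U_{i+1}=U_i\cup\bigcup\{\alpha_j\mid\beta_j\subseteq U_i\}.
\]
Each strict increase absorbs a new $\alpha_j$, so $U_{e+1}=U_e$. By induction over the three rules, if the proof derives $\alpha\mapsto\beta$ and $\beta\subseteq U_e$, then $\alpha\subseteq U_e$. Hence $\varphi\subseteq U_e$.

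A state of $U_{i+1}\setminus U_i$ lies in some $\alpha_j\setminus\beta_j$ with $\beta_j\subseteq U_i$. A path stays in this set until it enters $\beta_j$, which happens at the latest when the helpful action is scheduled. So, for $i\le\min(e,r)$, our path meets $U_{e-i}$ by the end of its $i$th round. As it avoids $U_0$, we have $e>r$.
\end{proof}

In the other direction, the usual completeness argument for leads-to (cf.\ \cite{Pac}) can be made quantitative.

\begin{lemma}\label{lem:ltupper} {\em (upper bound for leads-to proofs)}\\
If a Boolean agent satisfies $\varphi\to\Diamond\psi$, then $\varphi\mapsto\psi$ has a proof of length at most $|\Pi|L+1$ whose assertions are mental state formulas.
\end{lemma}
\begin{proof}
Let $Q$ be the set of states on paths that start in a reachable $\varphi$-state and avoid $\psi$. All successors of $Q$ lie in $Q\cup\psi$. For each strongly connected component $S$ of $Q$, choose an action that takes every state of $S$ out of $S$. Such an action exists, since otherwise a closed walk in $S$ would schedule every action, giving a fair trace that violates the property.

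The {\em height} of $S$ is the number of components on a longest chain of components starting at $S$. It is at most $L$. Group the components by height and chosen action into sets $Q_1,\ldots,Q_r$, in order of non-decreasing height. Then $r\le|\Pi|L$. Put $U_0=\psi$ and $U_j=U_{j-1}\cup Q_j$. A step that leaves a component enters $\psi$ or a lower component, so each $(U_j,U_{j-1})$ is an ensures step. So is $(\varphi,U_r)$, because no reachable $\varphi$-state lies outside $U_r$. Transitivity completes the derivation. All these sets are definable as in the proof of Theorem~\ref{thm:invupper}.
\end{proof}

By the Counting Lemma, doubly exponential length always suffices. Singly exponential length suffices if there is no $\drop$, or if at most one formula is adoptable. We show next that two adoptable formulas make the larger bound necessary.

\section{The Difficulty of Proving Agents Correct}

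In this section, we use records as the tape of a machine. Related models are the coverage objectives of \cite{CAM} and the resettable histories of \cite{GT}. Our setting has two particular difficulties. A program contains only a few goal formulas, so it cannot ask about each of exponentially many worlds separately. Moreover, the agent marks a world by going there, which overwrites all its variables, including its program counter. We deal with the second difficulty first.

\subsection{Scripts}

Let $N=2^m$ with $m\ge2$. We arrange the atoms so that a world is a pair $(\lab,\ind)$. The index ranges over $\Zn$ or $\Zn^2$. The label ranges over a finite set independent of $m$, padded with unused labels to a power of two. We also use a label for the set of worlds that carry it.

There are three sorts of label. The two {\em tags} $C_0$ and $C_1$ are never assigned. Then there are {\em cell types}, whose worlds are called {\em cells}, and {\em control labels}. The latter include $\done$ and $\trap$, where no action is enabled. The formula $\done$ is an initial goal, and the only argument of $\drop$ is $D=C_0\cup C_1$.

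A {\em script} is a finite flowchart built from the following three instructions. Each instruction has its own control labels, and is entered and left with index $0$. Below, $\mathit{next}$ is the entry label of the following instruction.

\paragraph*{Tests}
A test branches on a mental state formula. It is implemented by two assignments to $\lab$, guarded by the label of the test and by the formula or its negation.

\paragraph*{Resets}
The instruction $\reset(h)$, for $h\in\{0,1\}$, is implemented with two labels $\ell,\ell'$:
\[
\begin{array}{ll}
\bel\ell\wedge\neg\goal C_h\to do(\adopt(C_h)),\quad&
\bel\ell\wedge\goal C_h\to do(\lab:=\ell'),\\
\bel\ell'\wedge\goal C_h\to do(\drop(D)),&
\bel\ell'\wedge\neg\goal C_h\to do(\lab:=\mathit{next}).
\end{array}
\]
By the Record Lemma, $\goal C_h$ holds iff the record of $C_h$ is the empty function. So these actions run in order and create a fresh entry $R_{C_h}(D)$. The drop leaves the record of the other tag alone, since that record is dead or already has an entry for $D$. It also leaves the record of $\done$ alone.

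A world is {\em $h$-marked} if the agent has occupied it since the drop in the latest $\reset(h)$. For a set $Z$ disjoint from $D$ and $\done$, put
\[
\seen_h(Z)=\neg\goal(C_h\vee Z).
\]
The only member of $\cC$ that can be included in $C_h\cup Z$ is $C_h$. Outside resets, the Record Lemma therefore gives the following.
\begin{itemize}
\item[$(*)$] Suppose that $\reset(h)$ has been executed, and that $Z$ is a single world or does not contain the current world. Then $\seen_h(Z)$ holds iff all worlds of $Z$ are $h$-marked. If instead the record of $C_h$ is dead, $\seen_h(Z)$ is true.
\end{itemize}

\paragraph*{Sweeps}
A sweep has finitely many {\em options}. An option consists of a condition on the index and a possibly empty list $(\tau_1,\delta_1),\ldots,(\tau_r,\delta_r)$ of cell types with offsets. Every index must satisfy some condition, and no type may occur twice in the sweep. For each index $i$ in turn, the sweep chooses an option whose condition holds, and visits the cells $(\tau_1,i+\delta_1),\ldots,(\tau_r,i+\delta_r)$.

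Each sweep has an {\em owner} $h\in\{0,1\}$. We require that it is run only after a $\reset(h)$, and not run again before the next $\reset(h)$. It has three control labels $\pick$, $\step$ and $\fin$, and it is entered at $(\pick,0)$. Put
\[
\cur=\seen_h(\{(\pick,0)\})\wedge\neg\seen_h(\{(\fin,0)\}).
\]
For each option, let $(\tau_0,\delta_0)=(\pick,0)$ and $(\tau_{r+1},\delta_{r+1})=(\step,0)$. For $0\le j\le r$ we include the action
\[
\bel\tau_j\wedge\cur\to do(\lab,\ind:=\tau_{j+1},\,\ind+\delta_{j+1}-\delta_j),
\]
where for $j=0$ we also require belief in the condition of the option. Three more actions lead from $\step$ to $\pick$ with the next index, from $\step$ to $(\fin,0)$ if the index is the last one, and from $\fin$ to $\mathit{next}$.

\begin{lemma}\label{lem:script} {\em (Script Lemma)}\\
Up to idle steps, every fair trace follows an execution of the script, and stops advancing only at $\done$ or $\trap$. Every finite execution of the script is followed by some fair trace.
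\end{lemma}
\begin{proof}
Control labels are private, so instructions could only interfere at cells, whose types may be shared by several sweeps. By $(*)$, the formula $\cur$ of the running sweep is true from its entry until it reaches $\fin$. Consider any other sweep. If its owner has been reset, then since the latest such reset it has been run completely or not at all. If not, both its $\seen$ formulas are true. In each case its formula $\cur$ is false. Since no type occurs twice in the running sweep, exactly the intended action is enabled at a cell.

Outside $\done$ and $\trap$ some action is enabled, and every enabled action advances the script. Fairness gives the first claim. The second holds because every finite path from the initial state extends to a fair trace.
\end{proof}

The arithmetic on indices needs only formulas of size polynomial in $m$.

\subsection{Computing by Covering}

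We use the standard description of a deterministic one-tape Turing machine by an alphabet $\Delta$ and a local rule $F:\Delta^3\to\Delta$. A computation that fits in $N$ positions is a sequence of rows $\rho_t:\Zn\to\Delta$ with
\[
\rho_{t+1}(i)=F(\rho_t(i-1),\rho_t(i),\rho_t(i+1)).
\]
We may assume that position $0$ holds a marker $\#$ until the machine halts, and holds $\mathit{yes}$ or $\mathit{no}$ from then on.

The cell types are the triples $(h,g,j)$ with $h\in\{0,1\}$, $g=(g_{-1},g_0,g_1)\in\Delta^3$ and $j\in\{-1,0,1\}$. The {\em symbol} of such a type is $g_j$. {\em Layer} $t$ has one cell for each position $i\in\Zn$ and each type with $h=t\bmod2$. If indices range over $\Zn$, this cell has index $i$, so layers of equal parity share their cells. If they range over $\Zn^2$, it has index $(t,i)$.

A cell at position $i$ is {\em true} for layer $t$ if its symbol is $\rho_t(i)$. To {\em write} $a$ at $(t,i)$ is to visit all cells of layer $t$ with position $i$ and symbol $a$.

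\begin{definition} {\em (gate)}\\
The {\em gate} $(t,i,g)$ has three {\em inputs}: for $j=-1,0,1$, the cell of layer $t$ with type $(t\bmod2,g,j)$ and position $i+j$. The agent {\em passes} the gate in one of two ways. It {\em skips} the gate by visiting its three inputs, or it {\em fires} the gate by writing $F(g)$ at $(t+1,i)$.
\end{definition}

For fixed $g$ and fixed parity of $t$, skipping and firing use disjoint sets of types, so they can be the options of a sweep. The agent does not inspect the inputs of a gate before firing it. A single test afterwards checks all its choices at once.

\begin{lemma}\label{lem:gate} {\em (Gate Lemma)}\\
Let $M$ be a set of true cells of layer $t$, and let every gate $(t,i,g)$ be passed once. Say that the layer is {\em covered} if each of its cells is in $M$ or is an input of a skipped gate.
\begin{enumerate}
\item[$(i)$] If the layer is covered, all cells written by these gates are true for layer $t+1$.
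\item[$(ii)$] If $M$ contains all true cells, and exactly the gates with three true inputs fire, then the layer is covered and all true cells of layer $t+1$ are written.
\end{enumerate}
\end{lemma}
\begin{proof}
Each cell of the layer is an input of exactly one of these gates. So if the layer is covered and $(t,i,g)$ fires, its three inputs lie in $M$. This means that $g=(\rho_t(i-1),\rho_t(i),\rho_t(i+1))$, and so $F(g)=\rho_{t+1}(i)$. This proves $(i)$.

For $(ii)$, the inputs of fired gates lie in $M$, and all other cells are inputs of skipped gates. At each position $i$, the gate given by the actual neighbourhood of $i$ fires and writes $\rho_{t+1}(i)$.
\end{proof}

Now fix a machine and an initial row $\rho_0$ from which it halts. We use indices in $\Zn$. Let $Z_h$ be the set of cells whose type begins with $h$, and let $z_{h,a}$ be a fixed cell of $Z_h$ with position $0$ and symbol $a$. The {\em simulating agent} has $\done$ as its only initial goal and runs the following script. Lines 2--4 are present in two copies, one for each $h$.
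\begin{enumerate}
\item Execute $\reset(0)$. In a sweep with owner $0$, write $\rho_0(i)$ at $(0,i)$ for every $i$. Go to line 2 with $h=0$.
\item If $\seen_h(\{z_{h,\mathit{yes}}\})$, go to $\trap$. Otherwise, if $\neg\seen_h(\{z_{h,\#}\})$, go to $\done$.
\item Execute $\reset(1-h)$. For each $g\in\Delta^3$, in a sweep with owner $1-h$, pass the gates $(h,i,g)$ for all $i$.
\item If $\seen_h(Z_h)$, go to line 2 with $1-h$ in place of $h$. Otherwise go to $\done$.
\end{enumerate}
The sweep in line 1 has one option for each symbol $a$, with the condition $\rho_0(i)=a$. The agent has $m+O(1)$ atoms and a number of actions that depends only on the machine. If $\rho_0$ is a start configuration padded with a single symbol, the agent can be constructed in time polynomial in $m$ and the input length.

\begin{lemma}\label{lem:sim} {\em (Simulation Lemma)}\\
If the machine rejects, every fair trace of the simulating agent reaches $\done$. If it accepts, some fair trace reaches $\trap$. If it halts at time $T$, some execution completes lines 2--4 $T$ times before reaching either label.
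\end{lemma}
\begin{proof}
Number the arrivals at line 2 by $t=0,1,\ldots$, so that $h=t\bmod2$. Let $M_t$ be the set of $h$-marked cells of $Z_h$ at arrival $t$. We claim that all cells of $M_t$ are true for layer $t$.

Line 1 ensures this for $t=0$. After arrival $t$, line 3 passes the gates of layer $t$, and the cells of $Z_h$ that it visits are exactly the inputs of skipped gates. By $(*)$, the test in line 4 succeeds iff layer $t$ is covered with $M=M_t$. Because of $\reset(1-h)$, the set $M_{t+1}$ consists of exactly the cells written in line 3. So part $(i)$ of the Gate Lemma proves the claim.

Suppose that the machine rejects at time $T$. By the claim, $z_{h,\mathit{yes}}$ never belongs to $M_t$, and $z_{h,\#}$ does not belong to $M_T$. Every execution therefore goes to $\done$, at the latest on arrival $T$.

By part $(ii)$ of the Gate Lemma, there is an execution in which line 4 always succeeds and each $M_t$ contains all true cells. It continues until arrival $T$, and then goes to $\trap$ if the machine accepts. The Script Lemma transfers these facts to fair traces.
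\end{proof}

\subsection{Proof Length and Complexity}

The property in the next theorem says that the agent realises its initial goal, which is the notion of correctness proposed in \cite[Section 5]{BHHM}.

\begin{theorem}\label{thm:long} {\em (doubly exponential leads-to proofs)}\\
For all sufficiently large $n$, there is a Boolean agent with $n$ atoms and size polynomial in $n$ that satisfies $\goal\,\done\to\Diamond\bel\,\done$, and for which the shortest proof of $\goal\,\done\mapsto\bel\,\done$ has length $2^{\Theta(2^n)}$. The agent has a bounded number of actions, one initial goal, two adoptable formulas and one argument of $\drop$.
\end{theorem}
\begin{proof}
Take a machine that counts in binary on the $N-1$ positions other than $0$ and rejects on overflow. It halts at a time $T\ge2^{N-1}$. Its simulating agent has $n=m+n_0$ atoms for a constant $n_0$, and satisfies the liveness property by the Simulation Lemma.

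Take the execution that completes lines 2--4 $T$ times. Each pass meets at least two labels, while the condition of each action fixes the label. So every action is disabled somewhere in every pass, and we may schedule it there as an idle step. This gives a path of $T$ rounds that starts in the initial state and avoids $\bel\,\done$. By the Round Lemma, every proof has length greater than $T=2^{\Omega(2^n)}$.

The upper bound follows from Lemmas~\ref{lem:ltupper} and~\ref{lem:count}, with $c=3$ and $d=1$.
\end{proof}

\begin{theorem}\label{thm:complexity} {\em (complexity of verification)}\\
The problem of deciding whether a given Boolean agent satisfies a given safety property is
\begin{enumerate}
\item[$(i)$] PSPACE-complete for agents without $\drop$;
\item[$(ii)$] coNEXPTIME-complete for agents with at most one adoptable formula;
\item[$(iii)$] EXPSPACE-complete in general.
\end{enumerate}
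The same holds for liveness properties. One argument of $\drop$ suffices for hardness in $(ii)$ and $(iii)$, with no adoptable formula in $(ii)$ and two in $(iii)$.
\end{theorem}
\begin{proof}
{\em Upper bounds.} We search the finite graph of configurations. A violation of $\Box\theta$ is a path to a configuration falsifying $\theta$. A violation of $\varphi\to\Diamond\psi$ is a path to $\varphi$, followed by a path that avoids $\psi$ and ends in a closed walk scheduling every action. By the Record Lemma, formulas and successors can be computed by enumerating $W$, in exponential time and polynomial additional space.

A violation can be guessed step by step while storing a bounded number of configurations and a subset of $\Pi$. A configuration takes $n+cK$ bits, which is exponential in general and polynomial if $d=0$. Savitch's theorem gives membership in $(i)$ and $(iii)$.

For $(ii)$, a violation can be assembled from at most $|\Pi|+3$ repetition-free paths and $|\Pi|$ single steps. By the Counting Lemma it has singly exponential length, so it can be guessed and checked in exponential time.

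\medskip\noindent
{\em Hardness in $(i)$.} Store the whole row of a halting polynomial-space machine in the atoms, and let one assignment compute the next row. The agent never believes that position $0$ holds $\mathit{yes}$ iff the machine rejects. This is also the case iff the agent eventually believes that position $0$ holds $\mathit{no}$.

\medskip\noindent
{\em Hardness in $(iii)$.} Take a machine deciding an EXPSPACE-complete language, and choose $m$ polynomial in the input length so that its computation fits. By the Simulation Lemma, each of $\Box\neg\bel\,\trap$ and $\goal\,\done\to\Diamond\bel\,\done$ holds iff the machine rejects.

\medskip\noindent
{\em Hardness in $(ii)$.} For a language in NEXPTIME, take a deterministic verifier that reads the nondeterministic choices from a second track of its tape. Choose $m$ polynomial in the input length so that $N$ exceeds its time and space bounds. Call a row {\em admissible} if it is the start configuration with arbitrary bits on the second track. The symbols allowed at a position are independent of the other positions, and are specified by formulas of polynomial size. The input belongs to the language iff $\rho_{N-1}(0)=\mathit{yes}$ for some admissible $\rho_0$.

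We now use indices in $\Zn^2$, so the layers $0,\ldots,N-1$ are disjoint. We make $C_0$ an additional initial goal and omit the $\adopt$ action from $\reset(0)$. All sweeps have owner $0$, and they use the empty list at indices not mentioned below. The script is as follows.
\begin{enumerate}
\item Execute $\reset(0)$. In one sweep, write one allowed symbol at each $(0,i)$.
\item For each $h$ and $g$, in one sweep, pass all gates $(t,i,g)$ with $t<N-1$ and $t\bmod2=h$.
\item If $\seen_0(Z)$, go to $\trap$, and otherwise to $\done$. Here $Z$ consists of the layers $0,\ldots,N-2$ and one cell $z$ of layer $N-1$ with position $0$ and symbol $\mathit{yes}$.
\end{enumerate}
This agent has polynomial size. Line 1 chooses an admissible row $\rho_0$. Let $M_t$ be the set of cells of layer $t$ that are written during the whole execution. Every other visit to a cell is made by skipping its gate. So if the final test succeeds, each layer $t<N-1$ is covered with $M=M_t$, and $z\in M_{N-1}$. The Gate Lemma does not depend on the order of the visits. By induction on $t$, it shows that all cells of every $M_t$ are true. Hence $\rho_{N-1}(0)=\mathit{yes}$.

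Conversely, given an accepted admissible row, the choices in part $(ii)$ of the Gate Lemma make the test succeed. Every execution ends in $\trap$ or $\done$. So each of the two properties used for $(iii)$ fails iff the input belongs to the language.
\end{proof}

\section{Possible Variations of GOAL}\label{sec:var}

The effect of $\drop$ that we have used rests on two assumptions, and both are needed.

The first is that the goal base itself is closed. One can instead keep a list of formulas, evaluate $\goal$ by entailment from a member of the list, and let $\drop$ delete members, as in \cite{ATAL}. A reachable goal base is then a subset of $\cC$. Verification is in PSPACE, and our results that use $\drop$ do not transfer. Theorems~\ref{thm:shop} and~\ref{thm:infinite} do transfer, with the same proofs. They involve only assignments, which act on a list just as they act on generators.

The second assumption is that the beliefs decide every atom of the language. Suppose that the language has an extra atom $z$, which the program and the property do not mention and about which the agent has no beliefs. For a formula $Y$ without $z$, we claim that $\goal Y$ holds iff $Y$ is not believed and follows from a live $C$ such that $Y$ entails no $D$ in the domain of $R_C$.

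Every goal, with or without $z$, has such a $C$, since each of the three kinds of action preserves this fact. Conversely, given $C$ and $Y$, consider $C\vee(Y\wedge z)$. It is believed only when $C$ is, and it entails a member of $\cD$ only if both $C$ and $Y$ do. So it has been a goal since $C$ was last adopted, or since the start, and it entails $Y$. This proves the claim. Only the domains of the records now matter, and verification is again in PSPACE. In particular, adding an unused atom to the language can change the behaviour of an agent.

One can also keep the language and vary the logic. An operator saying that given formulas generate {\em all} goals, analogous to Levesque's only-knowing \cite{Lev}, would define each reachable state of $\Shop_c$ by a short formula. A rule for well-founded induction would let one schema stand for many ensures steps. Theorem~\ref{thm:complexity} limits what such additions can achieve. Unless NEXPTIME equals EXPSPACE, no sound system whose proofs can be checked in polynomial time has singly exponential proofs of all true safety properties of Boolean agents. The same holds for liveness properties.

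\section{Conclusion}

We have determined how far the verification method of GOAL extends for Boolean agents. Inductive invariants and leads-to proofs exist for all true safety and liveness properties of the forms considered. In the worst case both are doubly exponential, one exponential more than a Boolean program without goals can require. For invariants, one initial goal and one $\drop$ action are enough to cause this. For the number of ensures steps, and for EXPSPACE-hardness, our constructions use two adoptable formulas, and with only one the corresponding upper bounds are lower. Over an infinite vocabulary, invariants can fail to exist.

These costs have two separate sources. The assertion language cannot say concisely that an agent has no further goals, and this affects even agents that never adopt or drop anything. In addition, dropping a goal from a closed goal base leaves its weakenings behind, and blind commitment turns them into a memory of where the agent has been. A design that aims at short proofs has to address both.

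\end{document}
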